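# Trading Time for Samples Under Incomplete Preferences: The Cost of the Cone in Vector Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\epsilon,\delta)$-PAC Pareto set identification among $K$ arms whose vector rewards are ordered by a polyhedral cone. The known gap-dependent upper bound carries the squared ordering complexity $\beta^2$, and it has been open whether this factor is necessary instance by instance. We show that it can be forced by computation alone. Let the cone have $N$ facets and inverse inradius $\kappa\ge\beta$. For subgaussian noise and every integer $s\ge1$, we give an algorithm that runs in time $N^{O(s)}$ times a polynomial. Its sample complexity is within a factor $O(1+\kappa^2/s)$ of the Gaussian instance optimum, up to a polynomial term free of $\delta$. Under the randomized exponential time hypothesis, this trade-off is optimal up to constants for small $\epsilon$, in the worst case over cones with a given $\kappa$. The hard cones have $\beta\asymp\kappa$ and growing dimension. Two further results need no complexity assumption. They concern $\epsilon=0$ and any cone whose $N\ge2$ facet normals are linearly independent. We find the cone factor in the gap-dependent lower bound, and it never exceeds one. We also show that naming a dominating arm for each eliminated arm costs a factor $\Omega(\kappa^2)$ on some instance.

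## 1 INTRODUCTION

A pure exploration algorithm samples the arms of a bandit until it can answer a question about their means with error probability at most $\delta$ (Even-Dar et al., 2006). For small $\delta$, the least possible number of samples on an instance is proportional to $T^*\log(1/\delta)$. The *characteristic time* $T^*$ is the value of an optimization problem (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). For the best arm of a scalar bandit, this problem is easy, and fast algorithms reach the optimum.

When rewards have several components, the natural target is the Pareto set (Auer et al., 2016). Ararat and Tekin (2023) let a polyhedral cone $C$ encode the trade-offs that the decision maker accepts. They asked how the sample complexity depends on $C$ and introduced the *ordering complexity* $\beta$ to measure this dependence. Karagözlü et al. (2024) then designed PaVeBa, an elimination algorithm that uses about $\beta^2\sum_x\Delta(x)^{-2}\log(1/\delta)$ samples, where $\Delta(x)$ is a gap of arm $x$. The known gap-dependent lower bound has no explicit factor $\beta^2$. They left its dependence on $\beta$ open, and their experiments suggested that $\beta^2$ reflects the difficulty of the problem.

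A small example shows what gaps leave out. Take the componentwise order on $\mathbb R^D$. Suppose that arm $y_n$ exceeds arm $x$ by $\gamma$ in objective $n$ and by a wide margin in all other objectives. A shift of length $\gamma$ frees $x$ from any one $y_n$. To escape all of $y_1,\dots,y_D$, however, $x$ must move by $\gamma\sqrt D$. Thus a *coalition* of arms can show that $x$ is dominated long before any single member can. This saves samples, but the learner must then check that a union of cones covers a confidence region.

Algorithms built on the characteristic time account for coalitions implicitly. For the componentwise order, crepon et al. (2024) attain the optimum as $\delta\to0$ at a cost per round that is exponential in $D$, and Kone et al. (2025) do so by posterior sampling. Shukla and Basu (2024) and Das et al. (2025) treat general cones, the latter with polynomial cost per round. Their benchmark is defined through Pareto optimal mixtures of arms, and their optimality statements concern the limit $\delta\to0$. Chen et al. (2017) come within a constant of $T^*$ for general Gaussian identification problems, without a general polynomial time bound. These results do not say how close a learner with limited time can come to the optimum for a given cone.

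We determine this in terms of the inverse inradius $\kappa$ of the cone. Our algorithm, *Coalition Vector Bandits* (CoVeBa), has an integer parameter $s$. It runs in time $N^{O(s)}$ times a polynomial and loses a factor $O(1+\kappa^2/s)$ in the $\log(1/\delta)$ term (Theorem 1). For small $\epsilon$, under the randomized exponential time hypothesis, no algorithm with a comparable lower-order term improves this curve by more than a constant on all cones with a given $\kappa$ (Theorem 2). In particular, polynomial time costs a factor $\Omega(\beta^2)$ on some cones. A gap persists at a fixed small $\delta$, where it reaches $K^{1-\eta}$ for every $\eta>0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

We also settle the statistical side of the question for exact identification, under the full row rank assumption of Karagözlü et al. (2024) with $N\ge2$. No gap-dependent lower bound that holds on every instance can grow with $\beta$. On the other hand, every algorithm that eliminates by pairwise comparisons, as PaVeBa does, loses a factor of order $\kappa^2\ge\beta^2$ on some instance (Theorem 4).

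Several ingredients are borrowed. The constant $\kappa$ is the ordering hardness of Korkmaz et al. (2024), who use it in an upper bound for Gaussian process bandits. Our covering lemma is the perceptron argument of Novikoff (1962), which Zhang (2002) used to bound covering numbers. The explore-then-verify loop follows Karnin (2016) and Chen et al. (2017). Running a learner to solve a hard decision problem goes back to Pitt and Valiant (1988); see Kosoy and Pathak (2026) for a recent use in bandits. Smooth time–sample trade-offs also arise in sparse PCA, where the evidence for optimality comes from low-degree polynomials (Ding et al., 2024). To our knowledge, ours is the first tight trade-off of this kind for Pareto set identification.

## 2 PROBLEM DEFINITION

Let $\mathcal X$ be a set of $K\ge2$ arms. An *instance* is a map $f:\mathcal X\to\mathbb R^D$. A pull of $x$ returns $f(x)$ plus an independent noise vector $Z$ with $\mathbb E\,e^{\mu^{\mathsf T}Z}\le e^{\|\mu\|^2/2}$ for all $\mu$. After rescaling, this covers centered norm-subgaussian noise. All our lower bounds use $\mathcal N(0,I_D)$ noise and apply to algorithms that are correct only for this noise. Norms and distances $d(\cdot,\cdot)$ are Euclidean, and we write $f_{xy}:=f(y)-f(x)$.

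The cone is $C:=\{\mu: W\mu\ge0\}$, where $W$ has unit rows $w_1^{\mathsf T},\dots,w_N^{\mathsf T}$ and $C$ has nonempty interior. We write $\mu\preceq_C\nu$ if $\nu-\mu\in C$. The Pareto set is
$$P^*:=\{x\in\mathcal X:\text{no }y\ne x\text{ has }f(x)\preceq_Cf(y)\}.$$
Let $\alpha_n:=\max\{w_n^{\mathsf T}u:u\in C,\ \|u\|\le1\}$. The gap functions of Ararat and Tekin (2023) are
$$m(\mu,\nu):=\min_n\frac{(w_n^{\mathsf T}(\nu-\mu))^+}{\alpha_n},\qquad M(\mu,\nu):=\min\{\|u\|:u\in C,\ \mu\preceq_C\nu+u\}.$$
The gap of an arm is
$$\Delta^+(x):=\begin{cases}\max_{y\in P^*}m(f(x),f(y)),&x\notin P^*,\\ \min_{y\in P^*\setminus\{x\}}M(f(x),f(y)),&x\in P^*,\end{cases}$$
with $\max\emptyset=0$ and $\min\emptyset=\infty$.

We also use the *depth* $h(\mu):=(\min_nw_n^{\mathsf T}\mu)^+$, which is the distance from $\mu$ to the complement of $\operatorname{int}(C)$. It is 1-Lipschitz and increasing for $\preceq_C$. The ordering complexity $\beta$ is the least constant such that $M(0,\mu)\le\beta\,d(\mu,C)$ and $m(0,\mu)\le\beta\,h(\mu)$ for all $\mu$.

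For $g\in(0,\infty)^N$, define
$$\kappa(g):=\min\{\|\mu\|:W\mu\ge g\},\qquad\kappa:=\kappa(\mathbf 1),$$
and let $v$ be the minimizer for $g=\mathbf 1$. Then $1/\kappa$ is the radius of the largest ball in $C$ centered at a unit vector. Since $\alpha_n\ge1/\kappa$ and $\mu+d(\mu,C)v\in C$, we have $\beta\le\kappa$. For the orthant, $\beta=1$ and $\kappa=\sqrt D$.

We adopt the success condition of Karagözlü et al. (2024).

**Definition 1.** *Let $\epsilon\ge0$ and $\delta\in(0,1/2]$. A set $P\subseteq\mathcal X$ is* valid *if $P^*\subseteq P$ and $\Delta^+(x)\le\epsilon$ for all $x\in P\setminus P^*$. An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it stops with an invalid set with probability at most $\delta$. We denote its number of pulls by $\tau$.*

Let $C_\epsilon:=\{\mu:W\mu\ge\epsilon\alpha\}$. Let $\mathrm{Alt}(P)$ consist of the instances $\lambda$ that satisfy at least one of two conditions:

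- Some $x\in P$ and $y\ne x$ have $\lambda_{xy}\in C_\epsilon$.
- Some $x\notin P$ has $h(\lambda_{xy})=0$ for all $y\neq x$.

This is the closure of the set of instances for which $P$ is invalid (Lemma 1). For an *allocation* $\omega:\mathcal X\to[0,\infty)$, put $\|\lambda\|_\omega^2:=\sum_x\omega(x)\|\lambda(x)\|^2$. We say that $\omega$ *certifies $P$ at $f$* if $\|\lambda-f\|_\omega\ge1$ for all $\lambda\in\mathrm{Alt}(P)$. Define
$$T^*(f):=\min\Big\{\sum_x\omega(x):\omega\text{ certifies some set at }f\Big\}.\tag{1}$$
This is half the usual Gaussian characteristic time (Degenne and Koolen, 2019). We only need a weak form of the standard lower bound, which we prove for completeness.

**Proposition 1.** *If $T^*(f)<\infty$, then every $(\epsilon,\delta)$-PAC algorithm has $\liminf_{\delta\to0}\mathbb E_f[\tau]/\log(1/\delta)\ge T^*(f)/4$ under Gaussian noise.*

When we count time, an algorithm is a randomized Turing machine. It receives $K$ and rational $W,\epsilon,\delta$, and it reads rewards digit by digit. The *size* of a problem is
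$$S:=K+\kappa+T^*(f)+\max_x\|f(x)\|+\text{the bit length of }(W,\epsilon).$$

**Definition 2.** *Let $A>0$, and let $a,b\ge1$ be integers. An algorithm has* ratio $A$ and exponents $(a,b)$ *on a class of cones if it is $(\epsilon,\delta)$-PAC for every cone in the class and every $\delta$, and if, whenever $T^*(f)<\infty$,*
$$\mathbb E_f[\tau]\le A\,T^*(f)\log(1/\delta)+O(S^a),\qquad\mathbb E_f[\text{running time}]=O\big((S+\log(1/\delta))^b\big).$$
*The constants in $O(\cdot)$ may depend on the algorithm.*

The bound on the remainder is essential. In the limit $\delta\to0$ with the instance fixed, any finite computation eventually becomes affordable.

## 3 COALITION VECTOR BANDITS

CoVeBa replaces the continuum of possible errors in an arm's estimate by finitely many optimistic ones.

**Definition 3.** *A finite set $U\subset\mathbb R^D$ is a* proxy set of radius $R\ge1$ *if its elements have norm at most $R$ and every $\xi$ with $\|\xi\|\le1$ satisfies $\xi\preceq_Cu$ for some $u\in U$.*

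The singleton $\{v\}$ is a proxy set of radius $\kappa$. Larger sets can have a smaller radius. They also allow different proxies of an arm to be dominated by different members of a coalition.

Fix an instance $f$ and a budget $B>0$, and let $\gamma(x):=\max_{y\ne x}h(f_{xy})$. The linear program $\mathrm{LP}(f,B)$ asks for an allocation $\omega$ with $\sum_x\omega(x)\le B$ and numbers $z(x)\in[0,2]$ such that
$$\tfrac12\min\{\omega(x),\omega(y)\}\,d(f_{xy},C_\epsilon)^2\ge z(x),\tag{2}$$
$$\min\Big\{\tfrac14\sum_{y\ne x}\omega(y)h(f_{xy})^2,\ \ \omega(x)\kappa^2\gamma(x)^2\Big\}\ge2-z(x),\tag{3}$$
$$\tfrac14\omega(x)r^2+\sum_{y\ne x}\omega(y)h(f_{xy}-ru)^2\ge2-z(x).\tag{4}$$
These constraints are imposed for every $x$. In (2), $y$ ranges over the other arms. In (4), $u$ ranges over $U$, and $r$ ranges over the integer powers of two in $(B^{-1/2},2\kappa\gamma(x))$. Constraint (2) supports accepting $x$, while (3) and (4) support rejecting it.

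In each round, CoVeBa solves this program for a pilot estimate and then checks the estimate on fresh samples. Let $\ell:=\lceil K(D+\log K)+\log(1/\delta)\rceil$.

**Algorithm 1** Coalition Vector Bandits (CoVeBa)

*Input:* $\mathcal X$, $C$, $\epsilon$, $\delta$, and a proxy set $U$. For $t=1,2,\dots$:

1. Set $B_t=2^tK/\ell$ and $\ell_t=KD+\log(16t^2/\delta)$.
2. Pull every arm $\lceil64B_t(D+\log(16K))\rceil$ times. Let $\hat f$ be the means of these pulls.
3. If $\mathrm{LP}(\hat f,B_t)$ is infeasible, go to the next round. Otherwise, take a solution $(\omega,z)$.
4. Pull every arm $x$ another $1+\lfloor64\ell_t\omega(x)\rfloor$ times. Let $\tilde f$ be the means of these new pulls.
5. If $\|\tilde f-\hat f\|_\omega\le2/3$, return $\hat P=\{x:z(x)\ge1\}$.

CoVeBa differs from PaVeBa in two ways. It can reject an arm without knowing which arm dominates it. It can also sample a small coalition far more heavily than the many arms that the coalition rules out.

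## 4 TECHNICAL ANALYSIS

**Efficient Implementation of CoVeBa via Linear Programming.** Our first result bounds the size of a proxy set independently of the dimension. The second shows that the radius controls the quality of the linear program. Both are proved in the supplementary §2.

**Proposition 2.** *For every integer $s\ge1$, let $R_s:=2+\kappa/\sqrt s$. Let $U_s$ consist of the vectors*
$$(v+w_{n_1}+\dots+w_{n_j})/\sqrt s,\qquad0\le j\le s,$$
*that have norm at most $R_s$. Then $U_s$ is a proxy set of radius $R_s$, and $|U_s|\le(N+1)^s$.*

**Proposition 3.** *Let $U$ be a proxy set of radius $R$.*

*(i) If $(\omega,z)$ solves $\mathrm{LP}(f,B)$, then $\omega$ certifies $\{x:z(x)\ge1\}$ at $f$.*

*(ii) If $B\ge8R^2T^*(f)$, then $\mathrm{LP}(f,B)$ is feasible.*

**Sample Complexity of CoVeBa.** The next theorem needs no rank assumption on $W$.

**Theorem 1.** *Let $\epsilon\ge0$. With a proxy set of radius $R$, CoVeBa is $(\epsilon,\delta)$-PAC. If $T^*=T^*(f)<\infty$, then*
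$$\mathbb E_f[\tau]\le c\,K+c\,R^2\,T^*\Big(\log\frac1\delta+K(D+\log K)+\log\log(3+R^2T^*)\Big)$$
*for a universal constant $c$. For each $s\ge1$, it can be run with $R\le R_s$ in expected time polynomial in $(N+1)^s$, $S$ and $\log(1/\delta)$. On the cones with $\kappa\le k$, it then has ratio $O(1+k^2/s)$ and exponents $(5,O(s))$.*

Taking $s\ge\kappa^2$ gives a universal ratio. The factor $K(D+\log K)$ means that the ratio describes the whole bound only at high confidence.

**Optimality of the Trade-off.** The randomized exponential time hypothesis (rETH) states that, for some $c_*>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_*\nu})$ (Impagliazzo and Paturi, 2001; Dell et al., 2014). Let $\mathcal C_k$ be the class of cones, in all dimensions, with a square invertible $W$ and $k/4\le\beta\le\kappa\le2k$.

**Theorem 2.** *Assume rETH. Fix a rational $\epsilon\in[0,1/4)$ and an integer $k\ge2$. Every algorithm with ratio $A$ and exponents $(a,b)$ on $\mathcal C_k$ satisfies*
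$$A\ge\frac{c\,k^2}{ab},$$
*where $c>0$ depends only on $c_*$.*

Theorems 1 and 2, together with Proposition 1, determine the whole curve.

**Corollary 1.** *Assume rETH and fix a rational $\epsilon\in[0,1/4)$. For all $k\ge1$ and all $b$ above a universal constant, the best ratio attainable with exponents $(5,b)$ on the cones with $\kappa\le k$ is $\Theta(1+k^2/b)$.*

Thus dividing the sample overhead by a large factor requires multiplying the exponent of the running time by a comparable factor. The next theorem shows that a gap exists even when $\delta$ does not tend to zero.

**Theorem 3.** *Fix rationals $\epsilon\in[0,1/4)$ and $\delta\in(0,10^{-4}]$. There is an $(\epsilon,\delta)$-PAC algorithm $\mathcal A^*$, with no time limit, that has the following property unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $\eta>0$ and every $(\epsilon,\delta)$-PAC algorithm $\mathcal A$ with expected time polynomial in $S$, there are cones and Gaussian instances with arbitrarily large $K$ on which*
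$$\mathbb E[\tau_{\mathcal A}]\ge K^{1-\eta}\,\mathbb E[\tau_{\mathcal A^*}].$$

To prove Theorems 2 and 3, we turn a formula into an instance with one Pareto arm per clause and many dominated arms at the origin. All gaps are at least $1/4$. A short move escapes the coalition only if it encodes a satisfying assignment. If the formula is unsatisfiable, then $T^*=O(K)$. If it has a satisfying assignment with at most $s$ true variables, then $\Omega(K\beta^2s^{-1}\log(1/\delta))$ pulls are needed. An algorithm that stops early has therefore refuted the formula.

**Gap-Dependent Bounds.** We return to the question of Karagözlü et al. (2024), now without any complexity assumption. Call an algorithm *pairwise* if it names an arm $y\ne x$ for each rejected arm $x$, and if a false claim $f(x)\preceq_Cf(y)$ also counts as an error in Definition 1. PaVeBa is pairwise, since its discarding rule supplies such an arm.

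**Theorem 4.** *Let $\epsilon=0$, and let $W$ have full row rank $N\ge2$.*

*(i) Over all arm sets and all instances with $T^*(f)<\infty$,*
$$\inf_f\frac{T^*(f)}{\sum_x\Delta^+(x)^{-2}}=\frac1{\kappa(\alpha)^2}\le1.$$

*(ii) There is a Gaussian instance with $T^*(f)<\infty$ on which every pairwise algorithm has*
$$\liminf_{\delta\to0}\frac{\mathbb E_f[\tau]}{T^*(f)\log(1/\delta)}\ge\frac{\kappa^2}{16}.$$

By Proposition 1 and Theorem 1, part (i) gives the best cone factor in a gap-dependent lower bound valid on every instance, up to universal constants. For the planar cone of angle $\theta\le\pi/2$, we have $\kappa(\alpha)=2\cos(\theta/2)$, while $\beta=1/\sin\theta$ is unbounded. For the orthant, the factor is $1/D$. This is consistent with the worst-case bound of Ararat and Tekin (2023), which concerns particular hard instances.

**Remark 1.** *Theorem 2 needs the dimension to grow. Take a grid of spacing about $1/(\kappa\sqrt D)$ covering the unit ball, and shift it by $v/\kappa$. This is a proxy set of radius at most $3$ and size $O(\kappa\sqrt D)^D$. For fixed $D$, CoVeBa therefore attains a universal ratio in time polynomial in $S$ and $\log(1/\delta)$.*

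**Remark 2.** *Suppose that $W$ is invertible and $\epsilon=0$. Multiplying rewards by $W$ gives the componentwise order with noise correlation matrix $\Gamma=WW^{\mathsf T}$. By the minimax theorem, $\kappa^{-2}$ is the minimum of $\pi^{\mathsf T}\Gamma\pi$ over probability vectors $\pi$. The same trade-off thus holds for standard Pareto set identification with known correlated Gaussian objectives.*

## 5 CONCLUSION

The shape of a cone limits how much of the statistical optimum an efficient learner can reach. Under rETH, time exponent $b$ buys a sample overhead of $\Theta(1+\kappa^2/b)$ in the worst case over cones. On the hard instances, a factor of order $\beta^2$ is unnecessary statistically and unavoidable in polynomial time. We have not determined the trade-off for each individual cone, nor the smallest possible lower-order term in Theorem 1.

---

# Supplementary Materials

## 1 PROOFS FOR THE CHARACTERISTIC TIME

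### 1.1 Preliminary Results

**Lemma 1.** *If $\lambda\notin\mathrm{Alt}(P)$, then $P$ is valid for $\lambda$. The instances for which $P$ is invalid are dense in $\mathrm{Alt}(P)$.*

*Proof.* Let $\lambda\notin\mathrm{Alt}(P)$. Every $x\notin P$ has $h(\lambda_{xy})>0$ for some $y$, so it is not Pareto optimal. For $x\in P$ and $y\ne x$, some row has $w_n^{\mathsf T}\lambda_{xy}<\epsilon\alpha_n$, so $m(\lambda(x),\lambda(y))\le\epsilon$. Hence $P$ is valid.

Now let $\lambda\in\mathrm{Alt}(P)$. Suppose first that $x\notin P$ has $h(\lambda_{xy})=0$ for all $y\ne x$. Adding any positive multiple of $v$ to $\lambda(x)$ makes $x$ Pareto optimal, so $P$ becomes invalid.

Suppose instead that $x\in P$ and $\lambda_{xy}\in C_\epsilon$. Adding a small positive multiple of $v$ to $\lambda(y)$ gives $m(\lambda(x),\lambda(y))>\epsilon$. A further small perturbation keeps this inequality and makes the vectors $W\lambda(\cdot)$ distinct. Then $y$ lies weakly below a Pareto arm, so $x\notin P^*$ and $\Delta^+(x)>\epsilon$. □

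The next lemma is the cone version of the transportation costs computed by crepon et al. (2024).

**Lemma 2.** *The allocation $\omega$ certifies $P$ at $f$ if and only if, with $0/0:=0$,*
$$\frac{\omega(x)\omega(y)}{\omega(x)+\omega(y)}\,d(f_{xy},C_\epsilon)^2\ge1\quad\text{for all }x\in P,\ y\ne x,\tag{S.1}$$
$$\omega(x)\|\xi\|^2+\sum_{y\ne x}\omega(y)h(f_{xy}-\xi)^2\ge1\quad\text{for all }x\notin P,\ \xi\in\mathbb R^D.\tag{S.2}$$

*Proof.* The cheapest way to change $f_{xy}$ by a vector $\mu$ costs $\|\mu\|^2\omega(x)\omega(y)/(\omega(x)+\omega(y))$ in $\|\cdot\|_\omega^2$. This gives (S.1). If $x$ moves by $\xi$, then each $y$ must move by at least $h(f_{xy}-\xi)$ to make the depth zero, and a move of this length suffices. This gives (S.2). □

**Lemma 3.** *Assume Gaussian noise. Let $E$ be an event of a run on which the algorithm stops, having pulled each arm $x$ with $\lambda(x)\ne f(x)$ at most $j_x$ times. Then*
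$$\mathbb P_f(E)^2\le\mathbb P_\lambda(E)\exp\Big(\sum_{x:\lambda(x)\ne f(x)}j_x\|\lambda(x)-f(x)\|^2\Big).$$

*Proof.* The event is determined by the first $\lfloor j_x\rfloor$ rewards of each such arm, the rewards of the other arms, and the algorithm's coins. The likelihood ratio $d\mathbb P_f/d\mathbb P_\lambda$ of these variables has second moment under $\lambda$ at most the displayed exponential. Apply the Cauchy–Schwarz inequality. □

### 1.2 Proof of Proposition 1

Let $T:=T^*\log(1/\delta)/4$. Fix a set $P$ and pull counts $(j_x)$ with sum at most $T$. The allocation $x\mapsto j_xT^*/(2T)$ has total less than $T^*$, so it does not certify $P$. By Lemma 1, there is an instance $\lambda$ for which $P$ is invalid and
$$\sum_xj_x\|\lambda(x)-f(x)\|^2<2T/T^*=\tfrac12\log(1/\delta).$$
By Lemma 3, the algorithm stops with these counts and output $P$ with probability at most $\delta^{1/4}$. Hence $\mathbb P_f(\tau\le T)\le2^K(T+1)^K\delta^{1/4}$, which tends to zero. □

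## 2 PROOFS FOR THE LINEAR PROGRAMMING FORMULATION

### 2.1 Proof of Proposition 2

Let $\|\xi\|\le1$ and $\rho:=1/\sqrt s$. Start from $\xi_0=0$. While some row satisfies $w_n^{\mathsf T}(\xi-\xi_j)>\rho$, set $\xi_{j+1}:=\xi_j+\rho w_n$. Each such step gives
$$\|\xi-\xi_{j+1}\|^2<\|\xi-\xi_j\|^2-2\rho^2+\rho^2.$$
The process therefore ends after $j\le s$ steps, with $\|\xi-\xi_j\|\le1$ and hence $\|\xi_j\|\le2$.

At the end, $W(\xi-\xi_j)\le\rho\mathbf 1\le\rho Wv$. Thus $\xi\preceq_C\xi_j+\rho v$. This vector has norm at most $2+\rho\kappa$, so it belongs to $U_s$. Finally, there are at most $(N+1)^s$ sequences of at most $s$ rows. □

### 2.2 Proof of Proposition 3

(i) We check the conditions of Lemma 2. If $z(x)\ge1$, then (2) implies (S.1), because the fraction in (S.1) is at least $\frac12\min\{\omega(x),\omega(y)\}$. If $z(x)<1$, the left sides of (3) and (4) are at least one. Fix $\xi\in\mathbb R^D$.

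*Case 1: $\|\xi\|\le B^{-1/2}$.* By Minkowski's inequality, the Lipschitz property of $h$, and (3),
$$\Big(\sum_{y\ne x}\omega(y)h(f_{xy}-\xi)^2\Big)^{1/2}\ge2-\sqrt B\,\|\xi\|\ge1.$$

*Case 2: $\|\xi\|\ge\kappa\gamma(x)$.* Then $\omega(x)\|\xi\|^2\ge1$ by (3).

*Case 3: $B^{-1/2}<\|\xi\|<\kappa\gamma(x)$.* Let $r$ be the power of two with $r/2<\|\xi\|\le r$. It is one of the scales in (4). Choose $u\in U$ with $\xi\preceq_Cru$. Then $h(f_{xy}-\xi)\ge h(f_{xy}-ru)$ for all $y$. The left side of (S.2) is therefore at least the left side of (4).

(ii) Let $\omega^*$ attain (1) and certify $P$. Take $\omega:=8R^2\omega^*$, and let $z(x)$ be $2$ on $P$ and $0$ elsewhere. The budget constraint holds by assumption.

For $x\in P$, (S.1) gives $\min\{\omega^*(x),\omega^*(y)\}\,d(f_{xy},C_\epsilon)^2\ge1$. Hence the left side of (2) is at least $4$, and (3) and (4) are trivial.

For $x\notin P$, constraint (2) is trivial, and we apply (S.2) to $\omega^*$ three times.

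- The choice $\xi=0$ gives the first half of (3).
- The choice $\xi=\gamma(x)v$ makes every depth in (S.2) vanish, which gives the second half.
- The choice $\xi=ru$ gives $\omega^*(x)R^2r^2+\sum_{y\neq x}\omega^*(y)h(f_{xy}-ru)^2\ge1$, which implies (4). □

## 3 PROOFS FOR THE SAMPLE COMPLEXITY BOUND

### 3.1 Subgaussian Concentration

**Lemma 4.** *Let $X\in\mathbb R^j$ satisfy $\mathbb E\,e^{\mu^{\mathsf T}X}\le e^{\|\mu\|^2/2}$ for all $\mu$. Then $\mathbb P(\|X\|^2>4(j+z))\le e^{-z}$ for all $z\ge0$.*

*Proof.* Let $G$ be an independent standard Gaussian vector. Then
$$\mathbb E\,e^{\|X\|^2/4}=\mathbb E\,e^{G^{\mathsf T}X/\sqrt2}\le\mathbb E\,e^{\|G\|^2/4}=2^{j/2}.$$
Apply Markov's inequality. □

### 3.2 Proof of Theorem 1

*Correctness.* Condition on everything before step 4 of round $t$. Let $j_x\ge64\ell_t\omega(x)$ be the number of pulls of $x$ in that step. Apply Lemma 4 to the vector $(\sqrt{j_x}(\tilde f(x)-f(x)))_x\in\mathbb R^{KD}$. With probability at least $1-\delta/(16t^2)$,
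$$\|\tilde f-f\|_\omega\le1/4.\tag{S.3}$$
If (S.3) holds and the algorithm stops, then $\|f-\hat f\|_\omega\le1/4+2/3<1$. By Proposition 3(i), $\omega$ certifies $\hat P$ at $\hat f$, so $f\notin\mathrm{Alt}(\hat P)$. By Lemma 1, $\hat P$ is valid. The failure probabilities sum to less than $\delta$.

*Number of pulls.* Let $t_0$ be the first round with $B_t\ge32R^2T^*$, and consider a round $t\ge t_0$. By Lemma 4 and a union bound, with probability at least $15/16$,
$$\max_x\|\hat f(x)-f(x)\|^2\le1/(16B_t).\tag{S.4}$$
Let $\omega^*$ attain (1). Under (S.4), $\|\hat f-f\|_{\omega^*}\le1/2$, so $4\omega^*$ certifies the same set at $\hat f$. Thus $T^*(\hat f)\le4T^*$, and the program is feasible by Proposition 3(ii).

Its solution has total at most $B_t$, so (S.4) gives $\|\hat f-f\|_\omega\le1/4$. Together with (S.3), this yields $\|\tilde f-\hat f\|_\omega\le1/2$. Hence, conditionally on the past, each round $t\ge t_0$ stops with probability at least $7/8$.

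Since $B_t\ell=2^tK$, round $t$ uses $O(B_t(\ell+\log t))$ pulls. Round $t_0+j$ is reached with probability at most $8^{-j}$. Therefore
$$\mathbb E[\tau]=O\big(B_{t_0}(\ell+\log t_0)\big).$$
If $t_0=1$, this is $O(K)$. Otherwise, $B_{t_0}<64R^2T^*$ and $t_0\le\log_2(64R^2T^*\ell)$. Then $\log t_0=O(\ell+\log\log(3+R^2T^*))$, and the stated bound follows. Since $R_s\le3\kappa$, the terms without $\log(1/\delta)$ are $O(S^5)$.

*Running time.* Replace $s$ by $\lceil\sqrt s\rceil^2\le4s$. The vector $v$ solves a rational convex quadratic program, so $U_s$ is rational and can be listed in time polynomial in $(N+1)^s$ and $S$.

Finite precision suffices for the remaining quantities. We compute each empirical mean to accuracy $B_t^{-1/2}/100$, which the threshold $2/3$ tolerates on both sides. We replace each distance in (2) by a nonnegative rational lower bound within $B_t^{-1/2}/2$. This preserves Proposition 3(i). It also preserves (ii), where the relevant distances are at least $(8/B_t)^{1/2}$ and (2) holds with a factor two to spare. Such lower bounds are obtained by convex quadratic programming, since changing the offsets of $C_\epsilon$ by at most $\zeta$ changes distances by at most $\kappa\zeta$.

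The linear program has $2K$ variables and $O(K^2+K|U_s|\log(2+\kappa\sqrt{B_t}\max_x\gamma(x)))$ constraints. Round $t$ thus takes expected time $2^t$ times a polynomial in $(N+1)^s$, $S$, $\log(1/\delta)$ and $t$. Summing with the weights $8^{-j}$ as above completes the proof. □

## 4 PROOFS FOR THE COMPUTATIONAL LOWER BOUNDS

### 4.1 The Hard Instances

Fix $\epsilon\in[0,1/4)$ and an integer $k\ge2$. Let $\varphi$ be a CNF formula with $V$ variables and $J$ nonempty clauses, and let $|\varphi|$ be its number of literal occurrences. By adding tautological clauses, we may assume that every variable occurs with both signs. Put
$$p:=\frac{k^2-1}{k^2+1}\ge\frac35,\qquad q:=\frac{2k}{k^2+1}\le\frac2k,\qquad p^2+q^2=1.$$

Let $D:=V+|\varphi|+2$. Name the standard basis vectors $e_0,\dots,e_V$, $o$, and $o_n$ for each literal occurrence $n$. If $n$ is an occurrence of variable $i$ with sign $\varsigma_n\in\{\pm1\}$, its *literal row* is
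$$w_n:=p\,\varsigma_n\frac{3e_i-4e_0}5+q\,\frac{3o+4o_n}5.$$
The other rows of $W$ are $o$ and $pe_i+qo$ for $0\le i\le V$. All rows are rational unit vectors. The other rows span $o,e_0,\dots,e_V$, and each literal row adds its own $o_n$. Hence $W$ is square and invertible.

The instance $f_\varphi$ has $L:=Jk^2$ *base arms* with mean $0$. It also has one arm $y_j$ for each clause $j$, whose mean is defined by
$$w^{\mathsf T}f_\varphi(y_j)=\begin{cases}1/k,&w\text{ is the literal row of an occurrence in clause }j,\\1,&w\text{ is any other row.}\end{cases}$$
Thus $K=L+J$. Solving for the $o$, $e_i$ and $o_n$ coordinates in turn shows that $\|f_\varphi(y_j)\|=O(k\sqrt D)$.

**Lemma 5.** *The cone belongs to $\mathcal C_k$. For every clause arm $y$ and every other arm $y'$, some row $w$ has $w^{\mathsf T}(f_\varphi(y)-f_\varphi(y'))\ge1/2$. The only valid set is $P^*=\{y_1,\dots,y_J\}$.*

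*Proof.* Every row has inner product at least $3q/5$ with $o$, so $\kappa\le5/(3q)\le2k$.

Let $n$ and $n'$ be occurrences of one variable with opposite signs. For $u\in C$ with $\|u\|\le1$,
$$w_n^{\mathsf T}u\le(w_n+w_{n'})^{\mathsf T}u\le2q.$$
Hence $\alpha_n\le4/k$ for every literal row. Choose $\mu$ with $w_n^{\mathsf T}\mu=1$ and all other entries of $W\mu$ equal to $1/\alpha_n$. Then $h(\mu)=1$ and $m(0,\mu)=1/\alpha_n$, so $\beta\ge k/4$.

If $y'$ is a clause arm, a literal row of its clause gives the difference $1-1/k\ge1/2$. If $y'$ is a base arm, the row $o$ gives the difference $1$. So all clause arms are Pareto optimal. Finally, the bound on $\alpha_n$ gives $m(0,f_\varphi(y_j))\ge1/4>\epsilon$, so every base arm must be rejected. □

**Lemma 6.** *Suppose that $\varphi$ is unsatisfiable. For every $\xi$ with $\|\xi\|\le1/4$, some clause $j$ has $h(f_\varphi(y_j)-\xi)\ge1/(2k)$. Moreover, $T^*(f_\varphi)\le20L$.*

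*Proof.* Set variable $i$ to true exactly when $(3e_i-4e_0)^{\mathsf T}\xi>0$. This assignment falsifies some clause $j$. For each occurrence $n$ in that clause, the first term of $w_n^{\mathsf T}\xi$ is nonpositive. Hence $w_n^{\mathsf T}\xi\le q\|\xi\|\le1/(2k)$. Every other row has $w^{\mathsf T}(f_\varphi(y_j)-\xi)\ge3/4$. This proves the first claim.

Give weight $16$ to each base arm and $4k^2$ to each clause arm, for a total of $20L$. Condition (S.2) holds through its first term if $\|\xi\|\ge1/4$, and through the first claim otherwise. All weights are at least $16$, and the distances in (S.1) are at least $1/2$ by Lemma 5. So (S.1) holds as well. □

**Lemma 7.** *Suppose that $\varphi$ has a satisfying assignment with at most $s$ true variables, where $s\ge1$. If $\delta\le10^{-4}$, then every $(\epsilon,\delta)$-PAC algorithm satisfies*
$$\mathbb P_{f_\varphi}(\tau\le T_s)\le\frac14,\qquad\text{where }T_s:=\frac{Lk^2\log(1/\delta)}{292\,s}.$$

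*Proof.* Let $\xi:=(3e_0+8\sum_{i\text{ true}}e_i)/k$, so that $\|\xi\|^2\le73s/k^2$. Every occurrence $n$ of a true literal has $w_n^{\mathsf T}\xi=12p/(5k)>1/k$, and every clause contains one. Therefore, moving a single base arm $x$ to $\xi$ makes it Pareto optimal.

Let $E_x$ be the event that the algorithm stops, rejects $x$, and has pulled $x$ at most $2T_s/L$ times. In the modified instance, $E_x$ has probability at most $\delta$. Since $(2T_s/L)\|\xi\|^2\le\frac12\log(1/\delta)$, Lemma 3 gives $\mathbb P_{f_\varphi}(E_x)\le\delta^{1/4}$.

If $\tau\le T_s$ and the output is valid, then $E_x$ occurs for at least half of the base arms. By Markov's inequality,
$$\mathbb P_{f_\varphi}(\tau\le T_s)\le\delta+2\delta^{1/4}\le1/4.\qquad\square$$

Both reductions use the following *stopping test*. Build $f_\varphi$ and run the algorithm on simulated rewards for at most $H$ steps. Answer "unsatisfiable" exactly when it has stopped with $\tau\le T_s$.

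The run reads at most $H$ digits of at most $H$ Gaussian variables. These digits can be generated from fair coins, up to total variation error $1/100$, in time polynomial in $H$ and $k|\varphi|$. The polynomial does not depend on the algorithm. We will also use that, for unsatisfiable $\varphi$, Lemma 6 gives $S\le\bar S:=(k|\varphi|)^{c_1}$ once $|\varphi|$ is large, where $c_1$ is a universal integer.

### 4.2 Proof of Theorem 2

Let $s:=\lfloor k^2/(50000A)\rfloor$. If $s=0$, there is nothing to prove. Otherwise, take a 3-CNF formula $\psi$ on $\nu\ge s$ variables. We use the standard block encoding (Pătraşcu and Williams, 2010).

Split the variables into $s$ nonempty blocks of size at most $\lceil\nu/s\rceil$. Create a new variable for each pair consisting of a block and an assignment to that block. The formula $\varphi$ has three kinds of clauses:

- For each block, at least one of its new variables is true.
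- For each two new variables of the same block, at least one is false.
- For each clause of $\psi$, some new variable whose partial assignment satisfies that clause is true.

If $\psi$ is unsatisfiable, so is $\varphi$. If $\psi$ is satisfiable, then $\varphi$ has a satisfying assignment with exactly $s$ true variables. Since $s$ is fixed, $|\varphi|\le2^{2\nu/s}\,\mathrm{poly}(\nu)$.

Run the stopping test with $\log_2(1/\delta)=\bar S^{a+1}$ and $H=\bar S^{(a+1)b+1}\le\bar S^{3ab}$. If $\psi$ is satisfiable, Lemma 7 bounds the error by $1/4+1/100$.

If $\psi$ is unsatisfiable and $\nu$ is large, Lemma 6 gives
$$\mathbb E[\tau]\le20AL\log(1/\delta)+O(\bar S^a)\le21AL\log(1/\delta)\le T_s/8.$$
The expected running time is $O(\bar S^{(a+1)b})=o(H)$. By Markov's inequality, the error is at most $1/8+o(1)+1/100$.

We have decided 3-SAT with error below $1/3$ in time $\bar S^{O(ab)}\le2^{c_2ab\nu/s}\,\mathrm{poly}(\nu)$, where $c_2$ is universal. Under rETH, this forces $s\le c_2ab/c_*$. Therefore
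$$\frac{k^2}{50000A}<s+1\le\Big(1+\frac{c_2}{c_*}\Big)ab.\qquad\square$$

### 4.3 Proof of Theorem 3

We first define $\mathcal A^*$. In round $t$, let $\ell_t':=D+\log(32Kt^2/\delta)$. A batch of $j$ fresh pulls of an arm defines a ball of radius $2\sqrt{\ell_t'/j}$ around its mean. The round has three steps.

1. Pull every arm $2^t$ times. Let $Q$ be the set of arms that are Pareto optimal in every instance consistent with the resulting balls.
2. Pull each arm of $Q$ another $\lceil2^tK/|Q|\rceil$ times, and replace its ball by the new one.
3. If some set is valid for every instance consistent with the balls, return it.

By Lemma 4, all balls of round $t$ contain the true means with probability at least $1-\delta/(16t^2)$. So $\mathcal A^*$ is $(\epsilon,\delta)$-PAC. Round $t$ uses at most $3\cdot2^tK$ pulls.

Run $\mathcal A^*$ on $f_\varphi$ with $\varphi$ unsatisfiable. Consider a round with $2^t\ge1024\ell_t'$ in which all balls are correct. After step 1, every consistent instance is within $1/8$ of $f_\varphi$ on each arm. Lemma 5 then gives $Q=P^*$. Since $K/|Q|>k^2$, step 2 improves this distance to $1/(8k)$ on the clause arms.

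By Lemma 6, every base arm now has positive depth below some clause arm in every consistent instance. The clause arms remain Pareto optimal in all of them. So $P^*$ is valid for all these instances, and $\mathcal A^*$ stops. Each such round stops with probability at least $7/8$, and $\delta$ is fixed. Hence
$$\mathbb E[\tau_{\mathcal A^*}]=O(K(D+\log K)).\tag{S.5}$$

Now let $\mathcal A$ have polynomial expected time. Apply the construction directly to 3-CNF formulas $\varphi$, with $s=V$ and $k=|\varphi|^j$ for a fixed integer $j$. Suppose that $\mathbb E[\tau_{\mathcal A}]\le T_s/8$ for all sufficiently large unsatisfiable $\varphi$. Then the stopping test with a polynomial $H$ decides 3-SAT with error below $1/3$, and $\mathrm{NP}\subseteq\mathrm{BPP}$.

Otherwise, there are arbitrarily large unsatisfiable formulas with $\mathbb E[\tau_{\mathcal A}]>T_s/8$. We have $K\le2L$ and $V,J,D=O(|\varphi|)$. For these formulas, (S.5) gives
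$$\frac{\mathbb E[\tau_{\mathcal A}]}{\mathbb E[\tau_{\mathcal A^*}]}=\Omega\Big(\frac{k^2}{V(D+\log K)}\Big)=\Omega(|\varphi|^{2j-2}),\qquad K=O(|\varphi|^{2j+1}).$$
Choose $j$ with $2j-2>(1-\eta)(2j+1)$ to finish the proof. □

## 5 PROOFS FOR THE GAP-DEPENDENT BOUNDS

In this section, $\epsilon=0$ and $W$ has full row rank $N\ge2$.

### 5.1 A Coalition for Every Cone

Let $g\in(0,\infty)^N$ and $\Lambda:=2\kappa(g)+\max_ng_n$. The instance $f_{g,L}$ has $L$ base arms with mean $0$ and arms $y_1,\dots,y_N$ with
$$w_n^{\mathsf T}f_{g,L}(y_n)=g_n,\qquad w_j^{\mathsf T}f_{g,L}(y_n)=\Lambda\quad(j\ne n).$$
These means exist because $W$ has full row rank.

**Lemma 8.** *We have $P^*=\{y_1,\dots,y_N\}$, $T^*(f_{g,L})<\infty$, and*
$$\limsup_{L\to\infty}T^*(f_{g,L})/L\le\kappa(g)^{-2}.$$

*Proof.* Fix $\theta\in(0,1)$. Give each base arm the weight $\omega_0:=(\theta\kappa(g))^{-2}$. Give each $y_n$ the weight $\max\{\omega_0,((1-\theta)\min_jg_j)^{-2}\}$.

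Each $y_n$ exceeds any other arm by at least $2\kappa(g)$ along some row. This identifies $P^*$ and gives (S.1).

Condition (S.2) is immediate if $\|\xi\|\ge\theta\kappa(g)$. Otherwise, the definition of $\kappa(g)$ provides a row with $w_n^{\mathsf T}\xi<\theta g_n$. Then $h(f_{g,L}(y_n)-\xi)\ge(1-\theta)g_n$, and (S.2) again holds.

So $T^*(f_{g,L})\le L\omega_0+O(1)$ as $L\to\infty$. Let $\theta\to1$. □

### 5.2 Proof of Theorem 4

(i) Let $v_\alpha$ attain $\kappa(\alpha)$. It lies in $C$, so $\alpha_n\le w_n^{\mathsf T}v_\alpha\le\alpha_n\|v_\alpha\|$. Thus $\kappa(\alpha)\ge1$.

Let $\omega$ certify $P$ at $f$. Then $f\notin\mathrm{Alt}(P)$, which for $\epsilon=0$ forces $P=P^*$. It also forces every arm outside $P^*$ to have positive depth below another arm. Following such a chain, every arm lies weakly below a Pareto arm.

For $x\in P^*$, condition (S.1) and the inequality $d(f_{xy},C)\le M(f(x),f(y))$ give $\omega(x)\ge\Delta^+(x)^{-2}$.

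For $x\notin P^*$, we have $m(f(x),f(y))\le\Delta^+(x)$ for all $y$. The move $\xi=\Delta^+(x)v_\alpha$ therefore makes all depths in (S.2) vanish. Hence $\omega(x)\ge(\kappa(\alpha)\Delta^+(x))^{-2}$.

Summing over the arms shows that the infimum is at least $\kappa(\alpha)^{-2}$. In $f_{\alpha,L}$, every base arm has $\Delta^+(x)=1$, so Lemma 8 gives the reverse inequality.

(ii) By Lemma 8, we can choose $L$ so that $f=f_{\mathbf 1,L}$ has $T^*(f)\le2L/\kappa^2$. We may assume that $\mathbb E_f[\tau]<\infty$.

Fix a base arm $x$ and an arm $y\ne x$. Some row has $w_n^{\mathsf T}f(y)\le1$. Moving $x$ to $2w_n$ therefore makes the claim that $y$ dominates $x$ false. Let $j:=\log(1/\delta)/8$. By Lemma 3, under $f$ the algorithm names $y$ for $x$ after at most $j$ pulls of $x$ with probability at most $\delta^{1/4}$.

Every valid output rejects $x$. So $x$ is pulled more than $j$ times with probability at least $1-\delta-K\delta^{1/4}$. Summing over the base arms gives
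$$\liminf_{\delta\to0}\frac{\mathbb E_f[\tau]}{\log(1/\delta)}\ge\frac L8\ge\frac{\kappa^2}{16}\,T^*(f).\qquad\square$$
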